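# The Exact Cost of a Memory Reserve in Event-Driven Multi-Turn LLM Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao et al. (2026) keep a multi-turn large language model (LLM) serving system within $O(\sqrt{n\log n})$ of its fluid benchmark by holding back a reserve of that order in each epoch, where $n$ is server capacity. We determine how much event-driven control can gain in a continuous-time, long-run version of their model. We assume saturating demand, memory as the only constraint, nondegenerate bid prices, and a minimum-phase memory profile in which new sessions need $m\ge1$ transitions to acquire memory. For one server whose load-report delay tends to zero, the optimal shortfall is asymptotic to $(\gamma-\iota^*)r_n$. The reserve $r_n$ is explicit; for $m=1$ and fresh reports it is asymptotic to a constant times $n^{1/3}(\log n)^{2/3}$. Its unit price is the memory shadow price $\gamma$ less a rebate $\iota^*$, earned by filling the reserve with caches that the fluid plan would evict. With $E$ identical servers, the shortfall is multiplied by $E$ if the plan retains every cache. It is multiplied only by $E^{m/(2m+1)}$ if reports are fresh and some evicted sessions reacquire memory as soon as they return. Each result combines a lower bound for all policies with a policy that attains the same constant.

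## 1. Introduction

A multi-turn LLM session alternates between generating a response and waiting for its next prompt. Its key–value (KV) cache grows during generation and may stay in GPU memory between turns. A server that runs close to capacity must occasionally discard valuable state, while one that keeps a wide margin wastes memory all the time.

Miao et al. (2026) formulate admission, routing, and cache retention as one control problem. Their buffer-reserve policy acts in synchronous epochs and loses $O(\sqrt{n\log n})$ completions against a fluid linear program. Their deployed controller, PARK, works differently: it reacts to delayed load reports, separates admission from dispatch, and lets each server reclaim idle caches on demand. The guarantee does not cover this mode of operation. This leaves the following question.

> *How close to the fluid benchmark can an event-driven controller come, and what do admission, retention, and routing each contribute?*

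We answer it to first order under Assumptions 4.1 and 4.3. These require saturating demand, nondegenerate bid prices, a lag between admission and memory use, and a minimum-phase condition. The results are as follows.

- **A lower bound with the exact constant.** Closing admissions slows memory growth only gradually. On one server, every policy with a shortfall of optimal order must keep $(1-o(1))r_n$ units of memory, on average, either empty or occupied by caches that the fluid plan would evict. The reserve $r_n$, defined in (4.2), is $o(\sqrt n)$ whenever the report delay vanishes.

- **A matching policy that fills the reserve.** Our policy attains the bound and stores spare caches in the reserve. Leaving the reserve empty can cost an arbitrarily large factor. So can filling it with the class that has the highest reuse value per byte and unit of time, the ranking behind PARK's retention index.

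- **A link between eviction and pooling.** If the fluid plan retains every cache, routing and migration yield no first-order saving. If reports are fresh and the plan evicts sessions that reacquire memory immediately on return, routing those sessions makes the cluster perform like one large server.

Our model differs from that of Miao et al. in using continuous time, a long-run criterion, identical servers, and no execution constraint. The results measure what can be gained by giving up fixed epochs. They do not assert a better rate within the fixed-epoch model.

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 derives the benchmark and the reserve. Section 5 states the policy and the main theorem, Section 6 gives examples, and Section 7 concludes. The electronic companion contains the proofs.

## 2. Related Literature

**LLM inference and memory management.** We take from Miao et al. (2026) the finite session-state description, the continuation values, and the fixed penalty per interrupted turn. Lemma 4.2 is a continuous-time form of their duality-gap decomposition. Ao et al. (2026) show that KV growth can destabilize greedy admission in a deterministic model, and Valse et al. (2026) study stability under cache thrashing. Dai et al. (2026) size a session window with a Gaussian square-root margin. Serving engines already keep idle caches until their memory is needed. We quantify the value of that practice and identify which caches to keep.

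**Improving on square-root gaps.** The closest earlier result outside LLM serving is due to Stolyar and Wang (2022). For an inventory system with exponential lead times and demand rate $n$, they show that amplified feedback reduces cost from $\Theta(\sqrt n)$ to $o(\sqrt n)$. Our admission lag plays the role of their lead time. We obtain the exact asymptotic optimum in a problem with a hard capacity, delayed reports, retention, and routing.

Logarithmic gaps arise in overloaded loss networks, where an admitted job takes its capacity immediately (Xie et al. 2025, Bray 2026). Hong et al. (2024, 2026) beat the square-root gap for restless bandits and weakly coupled Markov decision processes, where the budget constrains actions chosen after the state is observed. Our minimum-phase condition is analogous to their local stability condition.

**Methods.** Finding the time scale on which noise most exceeds drift is a standard way to estimate overflow (Norros 1994, Grossglauser and Tse 1999). Inverting a minimum-phase response comes from minimum-variance control (Åström 1970). We also use disturbance feedback (Goulart et al. 2006) and simulated copies of sessions, in the spirit of the virtual arms of Hong et al. (2023).

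## 3. Model and Decision Problem

### 3.1 Sessions, Endpoints, and Caches

There are $E$ identical endpoints, each with memory $n$. The system starts empty. New sessions arrive in a Poisson process of rate $E\lambda n$, and each is immediately rejected or admitted to an endpoint in an active state $s_0$.

A live session has a state in a finite set $\mathcal S$. Each state is *active*, *cached idle*, or *cache-free idle*. A session in state $s$ holds memory $b_s\ge0$ and completes turns at rate $\mu_s\ge0$, with $\mu_s=0$ in idle states. A cached idle state $s$ has $b_s>0$ and a cache-free counterpart $s^0$. Cache-free states hold no memory.

Sessions jump independently from $s$ to $s'\in\mathcal S\cup\{\dagger\}$ at rate $q_{ss'}$, where $\dagger$ denotes departure and $b_\dagger=0$. A session becomes cache-free only by eviction, and stays so until it departs or submits a prompt and becomes active. We call the latter event a *cold return*. At a cold return the controller may assign the session to any endpoint. All other jumps leave its endpoint unchanged.

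### 3.2 Decisions and Information

An *intervention* instantly changes the state or endpoint of one session. Interventions come from a fixed finite menu, and each has a penalty $\varpi\ge0$. The menu includes evicting any idle cache without penalty and terminating any session that holds memory. Terminating an active session is an *interruption*. Terminating an idle one amounts to evicting its cache and rejecting its later prompts. The menu may also include migrations and rejections of returning prompts.

Admission uses reports with delay $\Delta_n\ge0$. The decision on a new session arriving at time $t$ may depend only on the system history before $t-\Delta_n$, the arrival times of new sessions through $t$, and private randomness. Interventions and cold routes may use current information.

### 3.3 Capacity and Objective

Memory use at each endpoint must never exceed $n$. A jump that would violate this limit must be accompanied by interventions at the same instant. A policy is *admissible* if it obeys these rules, makes finitely many interventions in expectation on bounded intervals, and keeps the expected number of live sessions bounded over time.

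Let $\mathcal R(T)$ be completed turns minus penalties through time $T$. The objective is to maximize $\liminf_{T\to\infty}\mathbb E\mathcal R(T)/T$. All primitives other than $n$ and $\Delta_n$ are fixed.

## 4. The Fluid Benchmark and the Reserve

### 4.1 Bid Prices and Spare Caches

A *fluid plan* is a set $\mathcal D$ of cached idle states. It evicts a cache on entry to $\mathcal D$ and otherwise leaves admitted sessions alone. Let $Q$ be the resulting subgenerator on $\mathcal S\setminus\mathcal D$, obtained by redirecting each jump into $s\in\mathcal D$ to $s^0$. We suppose that departure is certain from every state of this chain. Let $\alpha$ be the unit row vector at $s_0$, and define
$$
k(x)=\alpha e^{Qx}b,\qquad \theta=\Big(\int_0^\infty k\Big)^{-1},\qquad \bar N=\theta\alpha(-Q)^{-1},\qquad \gamma=\bar N\mu .
$$
The *memory profile* $k(x)$ is a session's expected memory at age $x$. We suppose $k\not\equiv0$ and $\gamma>0$. Admitting at rate $\theta n$ produces the fluid population $n\bar N$, which fills one endpoint and completes turns at rate $\gamma n$.

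At memory price $\gamma$, the continuation values are $v=(-Q)^{-1}(\mu-\gamma b)$, so $v_{s_0}=0$. Put $v_\dagger=0$, and $v_s=v_{s^0}$ for $s\in\mathcal D$.

A cache held in a state $s\in\mathcal D$ is *spare*. All other occupied memory is *core* memory. A spare cache earns continuation value at the following rate per unit of memory:
$$
\iota_s=\frac1{b_s}\sum_{s'}q_{ss'}(v_{s'}-v_s),\qquad \iota^*=\max\big(\{0\}\cup\{\iota_s:s\in\mathcal D\}\big).
$$
An *override* is any intervention other than evicting a spare cache. If it moves a session from $s$ to $s'$, its *reduced cost* is $v_s-v_{s'}+\varpi$.

**Assumption 4.1.**

- (a) Demand is saturating: $\lambda>\theta$.
- (b) Every override has positive reduced cost, and $\iota^*<\gamma$.
- (c) If $\iota^*>0$, it is attained at a state $s^*$ that the plan enters, meaning $\sum_j\bar N_jq_{js^*}>0$.

Part (b) says that the plan follows the bid-price rules, with ties only in admitting new sessions and placing cache-free ones.

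Define the *shortfall* of a policy $\pi$ and the optimal shortfall by
$$
L_n(\pi)=E\gamma n-\liminf_{T\to\infty}\frac{\mathbb E\mathcal R(T)}T,\qquad L_n^*=\inf_\pi L_n(\pi).
$$

**Lemma 4.2.** *Let $M^e$ be the core memory at endpoint $e$, let $F_s$ count all spare caches in state $s$, and let $\mathcal C(T)$ be the total reduced cost of overrides through $T$. For every admissible policy, as $T\to\infty$,*
$$
E\gamma nT-\mathbb E\mathcal R(T)=\mathbb E\int_0^T\Big[\gamma\sum_e(n-M^e)-\sum_{s\in\mathcal D}\iota_sb_sF_s\Big]dt+\mathbb E\,\mathcal C(T)+O(1).\tag{4.1}
$$

Spare caches must fit beside core memory, so the integrand is at least $(\gamma-\iota^*)\sum_e(n-M^e)$. Thus no policy beats the benchmark $E\gamma n$. It remains to find how small $n-M^e$ can be.

### 4.2 How Large Must the Reserve Be?

Let $m$ be the least number of jumps of the plan's chain from $s_0$ to a state with positive memory.

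**Assumption 4.3.** We have $m\ge1$, and the Laplace transform $\hat k(z)=\alpha(z-Q)^{-1}b$ has no zero with $\operatorname{Re}z\ge0$.

The first condition describes sessions that await dispatch or start with an empty context. The second is the minimum-phase condition. Define
$$
\kappa=\frac{\theta\,\alpha Q^mb}{(m+1)!}>0,\qquad \sigma^2=\sum_j\bar N_j\Gamma_j>0,\qquad \Gamma_j=\sum_{j'\ne j}Q_{jj'}(b_{j'}-b_j)^2,
$$
where the last sum includes departure. For $\Delta_n\to0$, put
$$
\tau_n=\Big(\frac{\log n}{n}\Big)^{1/(2m+1)},\qquad t_n=\Delta_n+\tau_n,\qquad \ell_n=\log\frac1{t_n},
$$
and define the reserve
$$
r_n=\max_{x\ge0}\Big\{\sigma\sqrt{2n\ell_n(\Delta_n+x)}-n\kappa x^{m+1}\Big\}.\tag{4.2}
$$

The intuition is as follows. Closing admissions for time $x$ removes about $n\kappa x^{m+1}$ units of memory. Meanwhile, random growth accumulates for time $\Delta_n+x$, and the first term in (4.2) is a deviation of probability about $t_n$. There are about $1/t_n$ such episodes per unit of time, so $t_n$ is the largest affordable overflow probability per episode.

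## 5. A Filled-Reserve Policy and the Optimal Shortfall

### 5.1 The Policy

Algorithm 1 outlines the policy. Section EC.3 gives the exact formulas.

> **Algorithm 1. Filled-reserve policy**
>
> 1. **Admit.** Aim core memory at capacity minus the reserve. Adjust the admission rate to cancel each observed disturbance after a lag of order $t_n$.
> 2. **Brake.** If $\Delta_n=O(\tau_n)$, nearly close admissions after an unusually large recent fluctuation. Restore the withheld admissions gradually.
> 3. **Retain.** Follow the fluid plan, and fill almost all of the reserve with spare caches in state $s^*$.
> 4. **Route.** In case (iii) below, redirect cold returns to equalize fluctuations across endpoints.
> 5. **Reclaim.** When memory is needed, evict spare caches first, then terminate idle sessions, and interrupt turns last.

### 5.2 Scaling and Performance Guarantee

We write $x_n\sim y_n$ when $x_n/y_n\to1$.

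**Theorem 5.1.** *Suppose Assumptions 4.1 and 4.3 hold and $\Delta_n\to0$.*

*(i) If $E=1$, then $L_n^*\sim(\gamma-\iota^*)\,r_n$.*

*(ii) If $\mathcal D=\varnothing$, then $L_n^*\sim E\,\gamma\,r_n$.*

*(iii) Suppose $\Delta_n=0$ and the plan has a positive rate of cold returns into some state $s_c$ with $b_{s_c}>0$. Then $L_n^*\sim E^{m/(2m+1)}(\gamma-\iota^*)\,r_n$.*

*If $\bar N_s>0$ for some cached idle state $s$, these statements remain true when the long-run rate of interruptions is required to be at most $n^{-2}$.*

The limits depend neither on the size of the penalties nor on how far $\lambda$ exceeds $\theta$. The next corollary shows that $\tau_n$ is the critical report delay.

**Corollary 5.2.** *If $\Delta_n=o(\tau_n)$, then*
$$
r_n\sim\frac{2m+1}{2m+2}\left[\frac{n^m}{(2m+2)\kappa}\Big(\frac{2\sigma^2\log n}{2m+1}\Big)^{m+1}\right]^{1/(2m+1)}.
$$
*For $m=1$ this is $\frac14\big(3\sigma^4n\log^2n/\kappa\big)^{1/3}$. If $\tau_n=o(\Delta_n)$ and $\Delta_n\to0$, then $r_n\sim\sigma\sqrt{2n\Delta_n\log(1/\Delta_n)}$.*

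The lower bound also prices a poor choice of spare caches.

**Corollary 5.3.** *In the setting of Theorem 5.1(i), consider policies that hold spare caches only in states of a fixed set $\mathcal D'\subseteq\mathcal D$. Their shortfall is at least $(1-o(1))(\gamma-\iota')r_n$, where $\iota'=\max(\{0\}\cup\{\iota_s:s\in\mathcal D'\})$. In particular, an empty reserve costs at least $(1-o(1))\gamma r_n$.*

## 6. Examples

**A workload for each $m$.** Fix $\omega\in(0,1)$. A new session passes through $m$ waiting stages and then follows the table below. The plan evicts only in state *slow*.

| State | Memory | Exit rate | Next state | $v_s/\gamma$ |
|---|---|---|---|---|
| waiting stage | 0 | 1 | next stage, finally start | 0 |
| start | 1 | 1/2 | decode | 0 |
| decode (completes a turn on exit) | 1 | 1 | quick or slow with probability 1/6 each, otherwise depart | 2 |
| quick (idle) | 1 | 2 | decode | 3/2 |
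| slow (idle) | 1 | $\omega$ | decode | 1 |
| cache-free quick or slow | 0 | 2 or $\omega$ | rebuild | 1 |
| rebuild | 1 | 1 | decode | 1 |

From *decode*, the expected number of turns is $3/2$ and the expected memory-time is $15/8$. Hence $\theta=8/31$ and $\gamma=12/31$. A session makes $5/2$ unit changes of memory on average, so $\sigma^2=20/31$. Also $\kappa=\theta/(m+1)!$ and $\iota^*=\omega\gamma$.

Evicting a quick cache has reduced cost $\gamma/2$. Migrating a returning session, which replaces *decode* by *rebuild*, has reduced cost $\gamma$. Rejecting a returning prompt or terminating an idle session has reduced cost at least $\gamma$. Thus Assumption 4.1 holds for any $\lambda>\theta$ and any positive interruption penalty.

Let $\hat k_{\rm dec}$ be the transform of the memory profile from *decode*. Then
$$
\hat k(z)=\frac{2+\hat k_{\rm dec}(z)}{(1+z)^m(1+2z)},\qquad |\hat k_{\rm dec}(z)|\le\frac{15}8<2\quad\text{for }\operatorname{Re}z\ge0,
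$$
so Assumption 4.3 holds. For $m=1$ and $\Delta_n=0$, Theorem 5.1(iii) gives
$$
L_n^*\sim\frac{3(1-\omega)}{31}\Big(\frac{300}{31}\,En\log^2n\Big)^{1/3}.
$$
With one endpoint, an empty reserve is asymptotically worse by a factor of at least $1/(1-\omega)$.

**The usual index can select the wrong spare cache.** Take $E=1$ and $\omega=1-\xi$, with $0<\xi<1$. Move probability $1/100$ from departure to a third idle class. This class passes through two exponential phases, of means $2\xi$ and $1-\xi$, and then returns. Its cache has size one, and the plan evicts it in the first phase.

The listed ratios $v_s/\gamma$ are unchanged, and a cached second phase has value $(1+\xi)\gamma$. Moreover $\hat k_{\rm dec}(0)=378/197<2$. Both assumptions therefore still hold, and the first phase has $\iota=\gamma/2$.

The index of Miao et al. divides the saving from reuse, here $\gamma$, by cache size times effective waiting time. For these nondecreasing hazards, the effective waiting time is the mean idle time. The index is therefore $\gamma/(1+\xi)$ for the new class and $(1-\xi)\gamma$ for *slow*, so it prefers the new class.

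By Corollary 5.3, filling the reserve only with that class costs at least $(1-o(1))\gamma r_n/2$. For $\xi<1/2$, the optimum is asymptotic to $\xi\gamma r_n$. The ratio $1/(2\xi)$ is unbounded. The reason is that a cache serves as reserve only while it can be evicted without loss.

## 7. Conclusion

Under our assumptions, the optimal shortfall separates into three effects. Admission lag and report delay set the size of the reserve, spare caches lower its price, and cold returns let endpoints share it. We have not treated simultaneously binding execution and memory constraints, the case $m=0$, profiles that are not minimum phase, or pooling with delayed reports.

# Electronic Companion

## EC.1 Preliminary Results

Throughout, $C,c>0$ are constants independent of $n$ and time, $|\cdot|$ is the $\ell_1$ norm, and $*$ is convolution on $[0,\infty)$. Write
$$
\phi(x)=\alpha e^{Qx},\qquad g(x)=e^{Qx}b,\qquad K(x)=\int_0^xk,\qquad b_{\max}=\max_sb_s .
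$$
The matrix $e^{Qx}$ decays exponentially. Since $\alpha Q^jb=0$ for $j<m$, we have $\theta K(x)\sim\kappa x^{m+1}$ as $x\downarrow0$. It suffices to prove the asymptotic claims along subsequences on which $\Delta_n/\tau_n\to d\in[0,\infty]$, so we assume this convergence.

**Proof of Lemma 4.2.** Let $V(t)$ be the sum of the continuation values of live sessions. Admissions, cold routing, and evictions of spare caches do not change $V$. The jumps of a session in state $s$ contribute drift $\gamma b_s-\mu_s$ if $s\notin\mathcal D$, and $\iota_sb_s$ if $s\in\mathcal D$. Adding the effects of overrides gives
$$
\mathbb E\mathcal R(T)+\mathbb EV(T)=\mathbb E\int_0^T\Big[\gamma\sum_eM^e+\sum_{s\in\mathcal D}\iota_sb_sF_s\Big]dt-\mathbb E\,\mathcal C(T).
$$
Admissibility bounds $\mathbb EV(T)$ uniformly in $T$. ∎

**Lemma EC.1.** *We have $nt_n^3\ge1$, $r_n\asymp\sqrt{nt_n\ell_n}$, and $r_n=O(nt_n^{m+1})$. If $d<\infty$, then $r_n\asymp nt_n^{m+1}$. If $d=\infty$, then $r_n\sim\sigma\sqrt{2n\ell_nt_n}$. In both cases there is $x_n\ge0$ such that $w_n=\Delta_n+x_n\asymp t_n$ and*
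$$
\sigma\sqrt{2n\ell_nw_n}-n\theta K(x_n)\sim r_n .
$$

*Proof.* We have $t_n\ge\tau_n\ge n^{-1/3}$ and $\ell_n\le\log n\le nt_n^{2m+1}$.

If $d<\infty$, then $\ell_n\sim\log n/(2m+1)$. Substituting $x=\tau_ny$ in (4.2) gives
$$
\frac{r_n}{n\tau_n^{m+1}}\to\max_{y\ge0}\Big\{\sigma\sqrt{\frac{2(d+y)}{2m+1}}-\kappa y^{m+1}\Big\}\in(0,\infty).\tag{EC.1}
$$
Take $x_n=\tau_ny^*$, where $y^*>0$ is the maximizer.

If $d=\infty$, use $\sqrt{\Delta_n+x}\le\sqrt{\Delta_n}+\sqrt x$ and maximize over $x$ to obtain
$$
0\le r_n-\sigma\sqrt{2n\ell_n\Delta_n}\le C\sqrt{n\ell_n\tau_n}.
$$
Take $x_n=0$. All claims follow. ∎

Solving (EC.1) at $d=0$ gives the first part of Corollary 5.2. The case $d=\infty$ gives the second.

Fix $\eta\in(0,1/10]$ and a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[1+\eta,\infty)$. Put $\chi_w(x)=\chi(x/w)$.

**Lemma EC.2.** *Let $f$ be smooth, vanish near zero, and decay exponentially together with its derivatives. Then there is an integrable function $\mathcal Lf$ with $k*\mathcal Lf=f$. For $0<w\le1$, the function $\psi_w=\mathcal L[(1-\chi_w)g]$ vanishes on $[0,w]$ and satisfies*
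$$
|\psi_w^{(j)}(x)|\le Cw^{-m-1-j}\mathbf 1\{x\le2w\}+Ce^{-cx}\quad(j=0,1),
$$
$$
|\alpha\psi_w(x)|\le Cw^{-1}\mathbf 1\{x\le2w\}+Ce^{-cx}.
$$

*Proof.* The rational function $1/\hat k$ grows like $z^{m+1}$, and its poles lie in the open left half-plane. By partial fractions, $1/\hat k=\Pi+\hat\varrho$, where $\Pi$ is a polynomial of degree $m+1$ and $|\varrho(x)|\le Ce^{-cx}$. Set $\mathcal Lf=\Pi(\partial_x)f+\varrho*f$. Laplace transforms verify $k*\mathcal Lf=f$.

Leibniz's rule gives the bounds on $\psi_w$ and $\psi_w'$. For the last bound, also use $\alpha g=k$ and $|k^{(j)}(x)|\le Cx^{m-j}$ for $j\le m$. ∎

## EC.2 The Lower Bound

For a process $X$, let $\langle X\rangle$ be the limit of $T^{-1}\int_0^T\mathbb EX(t)\,dt$ along a fixed free ultrafilter on the integers $T$. This average is linear and monotone. When $\sup_t\mathbb E|X(t)|<\infty$, it is invariant under time shifts, and $\langle f*X\rangle=\langle X\rangle\int f$ for integrable $f$.

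**Proposition EC.3.** *Suppose $E=1$ or $\mathcal D=\varnothing$. For every sequence of admissible policies with shortfall $O(r_n)$, each endpoint satisfies $\langle n-M^e\rangle\ge(1-o(1))r_n$.*

*Proof.* Fix an endpoint and write $H=\langle n-M\rangle$. Let the row vector $N(t)$ count its sessions, with a spare session in state $s$ counted in $s^0$. Thus $M=Nb$. Let $a(t)\le E\lambda n$ be its admission intensity.

By Lemma 4.2, each of the following is $O(r_n)$: the average $H$, the average number of spare caches, and the upper long-run rate of overrides. So is the rate of cold returns that change endpoint. Indeed, there are none if $E=1$, and each follows a distinct override if $\mathcal D=\varnothing$.

**Step 1: The population is close to its fluid value.** Write
$$
dN=(NQ+a\alpha)\,dt+dZ+dI .
$$
The martingale $Z$ is the compensated sum of admissions and session jumps. The process $I$ collects overrides, changes of endpoint, and the difference between the drifts of spare and cache-free sessions. Its expected total variation grows at upper long-run rate $O(r_n)$. Variation of constants gives
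$$
N(t)=(\phi*a)(t)+\int_0^t(dZ+dI)(t')\,e^{Q(t-t')}.\tag{EC.2}
$$
Taking expectations shows that $\langle|N|\rangle=O(n)$. The martingale isometry then gives $\langle|N-\phi*a|\rangle=O(\sqrt n+r_n)$. Multiplying by $b$ yields
$$
\langle|k*a-n|\rangle=o(n),\qquad \langle a\rangle=\theta n+o(n).
$$

Given $\varepsilon>0$, choose a smooth $f$, compactly supported in $(0,\infty)$, with $\int|\phi-f|\le\varepsilon$. Lemma EC.2 gives
$$
f*(a-\theta n)=(\mathcal Lf)*(k*a-n\theta K).
$$
Since $\theta K(t)\to1$, it follows that $\langle|\phi*(a-\theta n)|\rangle\le\varepsilon E\lambda n+o(n)$. Since $\theta\int\phi=\bar N$ and $\varepsilon$ is arbitrary,
$$
\langle|N-n\bar N|\rangle=o(n).\tag{EC.3}
$$

**Step 2: Isolate the memory that admission can no longer prevent.** Take $x=x_n$ and $w=w_n$ from Lemma EC.1, and put $y=\sigma\sqrt{2n\ell_nw}\asymp r_n$. Let $\mathcal G_t$ contain the history through $t$, the arrival times of new sessions through $t+\Delta_n$, and the policy's private randomness. It determines all admissions in $(t,t+\Delta_n]$.

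Give a *free path* to each session present at the endpoint at time $t$ or admitted there in $(t,t+\Delta_n]$. This is a chain with subgenerator $Q$ that copies the session's state as counted in $N$, except that it uses an independent clock while the session is spare. The two separate at the first override, change of endpoint, or jump of either one while the session is spare. After separation the free path continues independently.

Each free path jumps with the intensities of $Q$, and no two jump together. They are therefore independent given $\mathcal G_t$.

Let $Y_t$ be their total memory at time $t+w$, and let $D_t$ count separations by then. We have $\langle D\rangle=O(wr_n)$ and $n\ge M(t+w)\ge Y_t-b_{\max}D_t$. Hence
$$
\langle(Y-n)_+\rangle=O(t_nr_n).\tag{EC.4}
$$

Put $\bar Y_t=\mathbb E[Y_t\mid\mathcal G_t]$. Applying variation of constants on $[t,t+w]$ and averaging gives
$$
\langle M\rangle=\langle\bar Y\rangle+\langle a\rangle K(x)+O(wr_n),
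$$
where the middle term comes from admissions after $t+\Delta_n$. By Jensen's inequality and (EC.4), $\langle(\bar Y-n)_+\rangle=o(r_n)$. Since $nK(x)=O(r_n)$, Lemma EC.1 now yields
$$
\langle(n-\bar Y)_+\rangle=H+n\theta K(x)+o(r_n)=H+y-r_n+o(r_n).\tag{EC.5}
$$

**Step 3: A smaller reserve causes too much overflow.** Suppose the proposition fails. By (EC.5), there is a fixed $\zeta\in(0,1/4)$ such that $\langle(n-\bar Y)_+\rangle\le(1-3\zeta)y$ along a subsequence. By Markov's inequality, the event $n-\bar Y_t\le(1-2\zeta)y$ has average probability at least $\zeta$.

Independence gives
$$
\operatorname{Var}(Y_t\mid\mathcal G_t)\ge\sum_jN_j(t)(w\Gamma_j-Cw^2).
$$
By (EC.3), this is at least $(1-\zeta/2)^2\sigma^2nw$ with average probability $1-o(1)$. Both events therefore hold with average probability at least $\zeta/2$.

For a sum of independent variables in $[0,b_{\max}]$ with total variance $V$, the Berry–Esseen theorem bounds the error of the normal approximation by $Cb_{\max}/\sqrt V$ (Feller 1971, Section XVI.5). Let $\bar\Phi$ be the standard normal tail. On the two events, for large $n$,
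$$
\mathbb P\big(Y_t-\bar Y_t\ge(1-\zeta)y\mid\mathcal G_t\big)\ge\bar\Phi\big((1-\zeta/2)\sqrt{2\ell_n}\big)-\frac C{\sqrt{nt_n}}\ge t_n^{1-\zeta/2}.
$$
Here we used $1-\zeta\le(1-\zeta/2)^2<1-\zeta/2$ and $(nt_n)^{-1/2}\le t_n$.

Such a deviation forces $Y_t-n\ge\zeta y$. Thus $\langle(Y-n)_+\rangle\ge c\,r_nt_n^{1-\zeta/2}$, which contradicts (EC.4). ∎

## EC.3 The Upper Bound

Set $\sigma_*=\sigma$ in cases (i) and (ii) of Theorem 5.1, and $\sigma_*=\sigma/\sqrt E$ in case (iii). Let $r$ be (4.2) with $\sigma_*$ in place of $\sigma$. Lemma EC.1 applies to $r$. Take $\eta$ small enough that $(1+\eta)\theta\le\lambda$, and set
$$
\rho=(1+12\eta)r,\qquad \epsilon=\Lambda t_n,\qquad \delta=\Lambda'\epsilon,\qquad \beta=(1-\eta)\theta n\,\mathbf 1\{d<\infty\}.
$$
The constants $\Lambda\ge1$ and $\Lambda'\ge2$ are chosen in Lemma EC.5, with $\Lambda=1$ if $d=\infty$. Constants may depend on $\eta$. Processes are zero at negative times.

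### EC.3.1 Definition of the Policy

**Retention and reclamation.** If $\iota^*>0$, let $F^*=\lfloor(1-\eta)\rho/b_{s^*}\rfloor$; otherwise let $F^*=0$. An endpoint keeps a cache entering $s^*$ if it holds fewer than $F^*$ spare caches. It evicts every other cache entering a state of $\mathcal D$. While memory exceeds $n$, it frees memory one session at a time, in the order given in Algorithm 1.

Each terminated session is replaced by a simulated *ghost* that continues according to $Q$. In this section, $N$ counts both real sessions and ghosts, again with spare sessions in their cache-free states. Thus $M=Nb$ is real core memory plus ghost memory. Reclamation does not change $N$, and
$$
dN=(NQ+a\alpha+\tilde\vartheta\,\mathbf e_c)\,dt+dI+dZ .
$$
Here $Z$ is the compensated sum of all jumps of $N$. The process $I$ is the drift correction for spare sessions, so $|\dot I|\le Cr$. The vector $\mathbf e_c$ is the unit row vector at $s_c$, and $\tilde\vartheta$ is the net intensity of cold returns redirected to the endpoint.

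**Routing.** In cases (i) and (ii), no session is redirected, and we set $W=Zb$ and $X=\vartheta=\tilde\vartheta=0$. In case (iii), define
$$
W=\frac1E\sum_eZ^eb,\qquad X^e=\frac{W-Z^eb}{b_{s_c}},\qquad \vartheta^e(t)=\sqrt n\,\big[X^e(t-n^{-1/2})-X^e(t-2n^{-1/2})\big].
$$
These rates sum to zero. Suppose every $|\vartheta^e|$ is at most $n^{4/5}$ and every endpoint's intensity of cold returns into $s_c$, ghosts included, is at least $n^{4/5}$. We then redirect such returns at random, from endpoints with $\vartheta^e<0$ to those with $\vartheta^e>0$, so that $\tilde\vartheta^e=\vartheta^e$. Otherwise we redirect none.

In all cases, put
$$
\tilde Z=Z+X\mathbf e_c,\qquad U(t)=\Big(\int_0^t\vartheta-X(t)\Big)\mathbf e_c,\qquad \Xi=\tilde Z+I+U.
$$
Then $\tilde Z$ is a martingale with bounded jumps, and $\tilde Zb=W$. Also, $|U(t)|$ is at most the oscillation of $X$ on $[t-2n^{-1/2},t]$.

**Admission.** Let $B(t)=1$ if the oscillation of $W$ on $[t-\Delta_n-2\epsilon,\,t-\Delta_n)$ exceeds $\eta r$, and let $B(t)=0$ otherwise. Define
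$$
u(t)=\theta(n-\rho)-\int_0^td\Xi(t')\,\psi_\epsilon(t-t')-\beta B(t)+\beta(\alpha\psi_\delta*B)(t).
$$
Let $a(t)$ be the projection of $u(t)$ onto $[\eta\theta n/4,(1+\eta)\theta n]$. Offer each new session to a uniformly chosen endpoint, and admit it with probability $a(t)/(\lambda n)$. Both filters vanish on $[0,\epsilon]$ and $\epsilon>\Delta_n$, so this rule respects the report delay.

Variation of constants and Lemma EC.2 give the identity
$$
M(t)=(n-\rho)\theta K(t)+R(t)-\beta\big((\chi_\delta k)*B\big)(t)+J(t),\tag{EC.6}
$$
where
$$
R(t)=\int_0^td\Xi(t')\,(\chi_\epsilon g)(t-t'),\qquad J=k*(a-u)+g_{s_c}*(\tilde\vartheta-\vartheta).
$$
The second term of $J$ is absent in cases (i) and (ii).

### EC.3.2 Moments and Feasibility of the Prescribed Rates

We use two standard inequalities. Let $Y$ be a martingale starting at zero, with jumps bounded by $j$ and predictable quadratic variation $\mathcal V(Y)$. Freedman's inequality (see Dzhaparidze and van Zanten 2001) gives
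$$
\mathbb P\big(\sup Y\ge y,\ \mathcal V(Y)\le V\big)\le\exp\Big(-\frac{y^2}{2V+jy}\Big).\tag{EC.7}
$$
The Burkholder–Rosenthal inequality (see Lenglart et al. 1980) gives, for $p\ge2$,
$$
\|\sup|Y|\|_p\le C_p\big(\|\mathcal V(Y)\|_{p/2}^{1/2}+j\big).\tag{EC.8}
$$
An event is *negligible* if its probability is smaller than every power of $1/n$, uniformly over the times and deterministic integrands in question.

**Lemma EC.4.** *The following hold for every $p\ge2$, uniformly in time.*

*(a) $\|N(t)-(\phi*a)(t)\|_p\le C_pn^{4/5}$. Moreover $\phi*a\le(1+\eta)n\bar N$, and $(\phi*a)_j(t)\ge cn$ whenever $\bar N_j>0$ and $t\ge1$.*

*(b) $\|\sup_{[t,t+1]}|U|\|_p\le C_pn^{3/10}$. The oscillation of $\Xi$ on an interval of length $3\epsilon$ has $L^p$ norm at most $C_p\sqrt{n\epsilon}$.*

*(c) On any given interval of length $x$, we have $\mathcal V(W)\le(1+2\eta)\sigma_*^2nx$ outside a negligible event. For any given deterministic $f$, we have $\mathcal V(\int d\tilde Z\,f)\le Cn\int|f|^2$ outside a negligible event.*

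*Proof.* As in (EC.2), $N-\phi*a$ is the sum of $\int dZ\,e^{Q(t-\cdot)}$ and a term bounded by $Cn^{4/5}$. The jump intensity of $N$ is at most $C(n+|N|)$. The quantity $A_T=\sup_{t\le T}\|N(t)\|_p$ is finite, because $|N|$ is at most the number of arrivals. By (EC.8),
$$
A_T\le Cn+C_p\sqrt{n+A_T}.
$$
Hence $A_T\le C_pn$ uniformly in $T$, and the martingale integral has norm $O(\sqrt n)$. The bounds on $a$ give the rest of (a).

By (EC.8), the oscillations of $\tilde Z$ and $X$ on an interval of length $x\ge n^{-1/2}$ have norm at most $C_p\sqrt{nx}$. Covering a unit interval by $O(\sqrt n)$ intervals of length $3n^{-1/2}$ bounds the norm of $\sup|U|$ by $C_pn^{1/4+1/(2p)}$. It suffices to take $p\ge10$. Since $n^{3/10}+r\epsilon=o(\sqrt{n\epsilon})$, part (b) follows.

For a deterministic weight $f\ge0$, part (a) and the Minkowski and Markov inequalities give $\int f|N-\phi*a|\le n^{9/10}\int f$ outside a negligible event. In cases (i) and (ii), $\mathcal V(W)$ grows at rate $\sum_jN_j\Gamma_j+O(r)$, because admissions do not change memory. In case (iii), redirections cancel in $W$, and the rate is $E^{-2}\sum_{e,j}N^e_j\Gamma_j+O(r)$. This proves the first claim in (c). The bound on the jump intensity gives the second. ∎

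**Lemma EC.5.** *The constants $\Lambda,\Lambda'$ can be chosen so that $\mathbb E\sup_{[t,t+1]}|J|=O(n^{-2})$ for $t\ge2n$. If $d<\infty$, then also $\sup_t\mathbb P(B(t)=1)\to0$.*

*Proof.* In this proof, $C$ and $c$ do not depend on $\Lambda$ or $\Lambda'$. Fix $t\ge n$.

**Step 1: The linear feedback is small.** Split $\int d\Xi\,\psi_\epsilon$ according to $\Xi=\tilde Z+I+U$.

The contribution of $I$ is at most $Cr\epsilon^{-m}=o(n)$. After integration by parts, that of $U$ has $L^p$ norm at most $C_pn^{3/10}\epsilon^{-m-1}\le C_pn^{29/30}$.

The martingale contribution has jumps at most $C\epsilon^{-m-1}$. Outside a negligible event, its variation is at most $Cn\epsilon^{-2m-1}$. By (EC.7), its absolute value exceeds $\eta\theta n/8$ with probability at most $2\exp(-cn\epsilon^{2m+1})$ plus a negligible term.

If $d<\infty$, this probability is $O(n^{-6})$ once $\Lambda$ is large. If $d=\infty$, the same holds with $\Lambda=1$. Thus $|\int d\Xi\,\psi_\epsilon|\le\eta\theta n/4$ with probability $1-O(n^{-6})$.

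**Step 2: The brake is seldom on.** Suppose $d<\infty$. Partition time into blocks of length $\epsilon$. Call a block *noisy* if $W$ moves more than $\eta r/6$ from its value at the start of the block.

The window that defines $B(t)$ is covered by three blocks, so $B(t)=1$ requires it to meet a noisy block. Each noisy block accounts for at most $3\epsilon$ units of braking time.

By (EC.7), conditionally on the past, a block is noisy and has $\mathcal V(W)\le2\sigma_*^2n\epsilon$ with probability at most $2\exp(-cr^2/(n\epsilon))\le n^{-c'}$. Here $c'>0$ depends on $\Lambda$ but not on $\Lambda'$. With Lemma EC.4(c), this proves the last claim of the lemma.

Choose an integer $j_0\ge8/c'$. By successive conditioning, any $j_0$ specified blocks are all noisy with probability $O(n^{-8})$. At most $\Lambda'+4$ blocks affect $B$ on an interval of length $\delta$.

Cover $[t-n,t]$ by at most $n^2$ consecutive intervals of length $\delta$, ending at $t$. With probability $1-O(n^{-6})$, each contains at most $3j_0\epsilon$ units of braking time. On this event Lemma EC.2 gives
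$$
|(\alpha\psi_\delta*B)(t)|\le Cj_0\epsilon\Big(\delta^{-1}+\sum_{i\ge0}e^{-ci\delta}\Big)+Ce^{-cn}\le\frac{Cj_0}{\Lambda'}+o(1).
$$
Choose $\Lambda'$ to make this at most $\eta/4$.

**Step 3: Bound the error.** For large $n$ we have $\rho\le\eta n/4$. On the events of Steps 1 and 2, it follows that $\eta\theta n/4\le u(t)\le(1+\eta)\theta n$. Hence $\mathbb P(a(t)\ne u(t))=O(n^{-6})$. By Lemma EC.4(a) and $\|\vartheta(t)\|_p\le C_pn^{3/4}$, the event $\tilde\vartheta(t)\ne\vartheta(t)$ is negligible.

At all times, $\|u\|_2+\|\vartheta\|_2=O(n)$. Cauchy–Schwarz therefore bounds $\mathbb E|a-u|+\mathbb E|\tilde\vartheta-\vartheta|$ by $O(n^{-2})$ after time $n$, and by $O(n)$ before it. The exponential decay of $k$ and $g$ completes the proof. ∎

### EC.3.3 Overflow

**Lemma EC.6.** *Uniformly over intervals $\mathcal I=[t_0,t_0+\epsilon]$ with $t_0\ge2n$,*
$$
\mathbb E\sup_{\mathcal I}(M-n+b_{\max})_+=o(\epsilon r),\qquad \mathbb E\sup_{\mathcal I}|R|=o(r).
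$$

*Proof.* Let $\mathcal I^+=[t_0-2\epsilon,t_0+\epsilon]$, and let $\Omega$ be the oscillation of $\Xi$ on $\mathcal I^+$. Write $A=\sigma_*\sqrt{2n\ell_n}$.

**Step 1: Reduce to increments of $W$.** Integration by parts gives
$$
R(t)=-\int_0^{(1+\eta)\epsilon}[\Xi(t)-\Xi(t-x)]\,(\chi_\epsilon g)'(x)\,dx .
$$
Here $(\chi_\epsilon g)'=\chi_\epsilon'b+O(1)$, and $-\chi_\epsilon'$ is a probability density. Thus $|R|\le C\Omega$ on $\mathcal I$. This proves the second claim, since $\sqrt{n\epsilon}=o(r)$.

The same formula bounds $R(t)$ by the largest increment $W(t)-W(t-x)$ plus $C(\epsilon\Omega+\epsilon r+\sup_{\mathcal I^+}|U|)$. By Lemma EC.4(b), with probability $1-O(t_n^2)$,
$$
R(t)\le\sup_{0\le x\le(1+\eta)\epsilon}[W(t)-W(t-x)]+\eta r\qquad\text{for all }t\in\mathcal I.\tag{EC.9}
$$

**Step 2: Bound the increments.** We claim that, with probability $1-O(t_n^{1+\eta})$,
$$
W(t')-W(t'')\le(1+3\eta)A\sqrt{t'-t''}+\eta r\qquad\text{for all }t''\le t'\text{ in }\mathcal I^+.\tag{EC.10}
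$$
Place a grid of mesh $\epsilon/G$ on $\mathcal I^+$, where $G$ is a large fixed integer. Consider two grid points at distance $x$. By (EC.7) and Lemma EC.4(c), their increment exceeds $(1+3\eta)A\sqrt x$ with probability at most
$$
\exp\Big(-\frac{(1+3\eta)^2}{1+2\eta+o(1)}\,\ell_n\Big)=O(t_n^{1+\eta}),
$$
up to a negligible term. Similarly, within a given cell, $W$ moves more than $\eta r/4$ from its initial value with probability at most $2e^{-cG\ell_n}$, up to a negligible term.

Choose $G$ so large that the latter probability is $O(t_n^2)$ and $2A\sqrt{\epsilon/G}\le\eta r/2$. Rounding $t'$ and $t''$ down to the grid proves the claim.

**Step 3: Compare the noise with the brake.** Assume (EC.9) and (EC.10), and fix $t\in\mathcal I$. We show that
$$
R(t)-\beta\big((\chi_\delta k)*B\big)(t)\le(1+11\eta)r.\tag{EC.11}
$$

If $d=\infty$, then $\beta=0$ and $A\sqrt\epsilon\sim r$. The left side is at most $(1+3\eta)A\sqrt{(1+\eta)\epsilon}+2\eta r$, which suffices.

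If $d<\infty$, define
$$
T=t\wedge\inf\{t'\ge t-2\epsilon:\ |W(t')-W(t-2\epsilon)|>\eta r\},\qquad x=(t-T-\Delta_n)_+ .
$$
Then $B=1$ on $(T+\Delta_n,t]$. Since $x\le2\epsilon\le\delta$, for large $n$ the braking term is at least $\beta K(x)\ge(1-2\eta)n\kappa x^{m+1}$.

The jumps of $W$ are bounded, so $W(T)-W(t'')\le3\eta r$ for $t''\in[t-2\epsilon,T]$. Applying (EC.10) from $T$ onward bounds the left side of (EC.11) by
$$
5\eta r+(1+3\eta)A\sqrt{\Delta_n+x}-(1-2\eta)n\kappa x^{m+1}.
$$
Define $\nu\ge1$ by $\nu^{m+1/2}=(1+3\eta)/(1-2\eta)$, and write $x=\nu x'$. The sum of the last two terms is at most
$$
(1+3\eta)\sqrt\nu\,\big[A\sqrt{\Delta_n+x'}-n\kappa (x')^{m+1}\big]\le(1+3\eta)\sqrt\nu\,r\le(1+6\eta)r,
$$
where we used $m\ge1$ and $\eta\le1/10$. This proves (EC.11).

**Step 4: Take expectations.** By (EC.6), we have $M\le n-\eta r+J$ on $\mathcal I$ when (EC.9) and (EC.10) hold. We always have $M\le n-\rho+C\Omega+J$. For large $n$, $\eta r\ge b_{\max}$. Hölder's inequality with large $p$, together with Lemmas EC.4(b) and EC.5, gives
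$$
\mathbb E\sup_{\mathcal I}(M-n+b_{\max})_+\le C\sqrt{n\epsilon}\;t_n^{1+\eta/2}+O(n^{-2})=o(\epsilon r).\qquad∎
$$

### EC.3.4 The Cost of the Policy

**Proposition EC.7.** *The policy is admissible, and its shortfall is at most*
$$
E\big(\gamma-(1-\eta)\iota^*\big)(1+12\eta)r+o(r).
$$
*If $\bar N_s>0$ for a cached idle state and $\eta$ is small enough, its interruption rate is smaller than every power of $1/n$.*

*Proof.* Reclamation enforces capacity, and Lemma EC.4(a) bounds the population. Time averages in this proof are upper limits.

**Step 1: Terminations are rare.** Let $D$ count terminations at an endpoint during an interval $\mathcal I$ as in Lemma EC.6. Just after the last of them, real core memory exceeds $n-b_{\max}$. Ghost memory is then less than $M-n+b_{\max}$.

Each new ghost holds at least $\min\{b_s:b_s>0\}$ until its first jump. It jumps within time $\epsilon$ with conditional probability at most $C\epsilon\le1/2$. Therefore
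$$
\mathbb ED\le C\,\mathbb E\sup_{\mathcal I}(M-n+b_{\max})_++\tfrac12\mathbb ED .
$$
Since $\mathbb ED$ is finite, the termination rate is $o(r)$. Ghosts have bounded expected lifetimes, so their average number is also $o(r)$. Terminations are the only overrides.

**Step 2: Core memory stays near its target.** If $d<\infty$, the braking term in (EC.6) has mean at most
$$
Cn\delta^{m+1}\sup_t\mathbb P(B(t)=1)=o(r).
$$
If $d=\infty$, it vanishes. The terms $R$ and $J$ have mean $o(r)$ as well. With Step 1, the time average of $n$ minus real core memory is at most $\rho+o(r)$.

**Step 3: The reserve stays filled.** Suppose $\iota^*>0$, and consider the interval $[t-\epsilon,t]$ for large $t$. By (EC.6) and Lemmas EC.5 and EC.6, with probability $1-o(1)$ we have $M\le n-(1-\eta)\rho$ throughout. On this event $F^*$ spare caches fit, and none is reclaimed.

By Assumption 4.1(c), Lemma EC.4(a), and Chebyshev's inequality, at least $cn\epsilon$ sessions enter $s^*$ during the interval with probability $1-o(1)$. Moreover $F^*=o(n\epsilon)$ by Lemma EC.1. By Step 1, the number of these entries made by ghosts has time-averaged mean $o(r)$. The number $D'$ of spare sessions that jump during the interval has mean at most $C\epsilon F^*$.

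If the stock of spare caches never reached $F^*$, every real entry would be kept, so there could be at most $F^*+D'$ of them. Thus, with time-averaged probability $1-o(1)$, the stock reaches $F^*$ and is at least $F^*-D'$ at time $t$. Its average deficit from $F^*$ is therefore $o(r)$. Substituting Steps 1–3 into (4.1) gives the shortfall bound.

**Step 4: Interruptions are negligible.** Let $b^{\rm act}$ equal $b$ on active states and zero elsewhere. The additional hypothesis gives $\bar Nb^{\rm act}<\bar Nb=1$. Take $\eta$ with $(1+\eta)\bar Nb^{\rm act}<1$.

A jump can cause an interruption only if $Nb^{\rm act}>n-b_{\max}$ just before it, and it causes a bounded number of them. At each time this event is negligible by Lemma EC.4(a). The jump intensity has $L^2$ norm $O(n)$, so Cauchy–Schwarz proves the claim. ∎

## EC.4 Proofs of Theorem 5.1 and Corollary 5.3

For the lower bounds it suffices to consider sequences of policies with shortfall $O(r_n)$. In cases (i) and (ii), Lemma 4.2 and Proposition EC.3 give
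$$
L_n(\pi)\ge(\gamma-\iota^*)\sum_e\langle n-M^e\rangle\ge(1-o(1))E(\gamma-\iota^*)r_n .
$$
In case (ii), $\iota^*=0$. If spare caches are confined to $\mathcal D'$, the same argument applies with $\iota'$ in place of $\iota^*$. This proves Corollary 5.3.

In case (iii), merge the endpoints into one of capacity $En$. Every policy remains admissible and earns the same reward. Case (i) and Corollary 5.2 then give
$$
L_n^*\ge(1-o(1))(\gamma-\iota^*)r_{En}\sim E^{m/(2m+1)}(\gamma-\iota^*)r_n .
$$

For the upper bounds, apply Proposition EC.7, let $n\to\infty$, and then let $\eta\downarrow0$. In cases (i) and (ii), $r=r_n$. In case (iii), Corollary 5.2 gives $Er\sim E^{m/(2m+1)}r_n$. These match the lower bounds. The last statement of Proposition EC.7 gives the assertion about interruptions. ∎
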